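# A Short Convergence Proof for the Armijo Line Search on Noisy Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Berahas, Byrd and Nocedal [2] that, under bounded noise, a gradient method with a relaxed Armijo line search converges linearly to a neighborhood of the minimizer of a strongly convex function. The proof evaluates one inequality at one trial steplength. It needs no lower bound on the steplength and does not classify the iterates by the relative size of the gradient error. It also improves the constants: the rate is the textbook rate for backtracking without noise, and the contribution of the gradient error to the final accuracy is the smallest possible.

## 1. Introduction

A backtracking line search is usually analyzed by showing that its steplengths stay away from zero. Noise obstructs this approach. Near the solution, the computed gradient may consist mostly of error and the search direction may point uphill, so the usual bound on the steplength is lost.

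Berahas, Byrd and Nocedal [2, Theorem 4.2] overcome this difficulty by comparing the relative gradient error with a threshold $\beta$. Starting from a descent estimate for fixed steplengths, they determine the admissible thresholds and bound the steplength at iterates where the error is below the threshold. They then derive a second recursion for the remaining iterates and merge the two. Both the rate and the size of the neighborhood depend on $\beta$.

We argue that this division is unnecessary. The decrease promised by the Armijo condition depends only on the product $\alpha_k\|g_k\|^2$ of the steplength and the squared norm of the computed gradient. A rejected trial step bounds this product directly, however inaccurate $g_k$ may be. The only distinction left is whether the first trial step was accepted, and that distinction is needed even without noise.

The paper has four sections. The rest of this one reviews earlier work. Section 2 describes the method, Section 3 proves the convergence result and discusses its constants, and Section 4 concludes.

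### 1.1. Background

The later analyses of noisy line searches known to us mostly retain a threshold on the gradient or its relative error. Berahas, Cao and Scheinberg [3] treat gradient estimates that are sufficiently accurate with a given probability. Their recent survey [4, Section 3.10] bounds the accepted steplength under a lower bound on the gradient norm. Lou, Sun and Nocedal [8, Theorem 6.7] study gradient projection, with two cases determined by the relative size of the noise. For BFGS methods, Xie, Byrd and Nocedal [12] and Shi et al. [9] consider separately the iterations before and after a neighborhood of the solution is reached.

Another approach, taken by Stonyakin, Kuruzov and Polyak [10] and by Vasin, Tyurin and Gasnikov [11], is to include a bound on the gradient error, or an estimate of it, in the acceptance test. This restores a lower bound on the steplength, but it changes the algorithm.

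The ingredients of our proof are known. Examining the last rejected step is a classical way to analyze the Armijo rule [1]; see [5, Section 1.2]. Expressing the inner product of the true and computed gradients through squared norms is standard for fixed steplengths [7, Lemma 2], [10, Section 2.1]. The quantity $D_k$ below also appears in [2]. What we have not seen elsewhere is their combination into one estimate that holds at every iteration of the unmodified line search.

## 2. A Line Search Method for Noisy Functions

We wish to minimize a smooth function $\phi:\mathbb R^n\to\mathbb R$, given only the values and gradient estimates

$$
f(x)=\phi(x)+\epsilon(x),\qquad g_k=\nabla\phi(x_k)+e(x_k).
$$

The iteration is

$$
x_{k+1}=x_k-\alpha_k g_k. \tag{2.1}
$$

A steplength $t>0$ is *accepted* if it satisfies the relaxed Armijo condition of [2],

$$
f(x_k-tg_k)\le f(x_k)-c_1t\|g_k\|^2+2\epsilon_A, \tag{2.2}
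$$

and is *rejected* otherwise. The trial steplengths form a set $\mathcal T$ of consecutive integer powers of a number $\tau\in(0,1)$, and $\alpha_k$ is the largest accepted element of $\mathcal T$. We write $\alpha_{\max}=\sup\mathcal T$.

Ordinary backtracking has $\mathcal T=\{1,\tau,\tau^2,\dots\}$ and $\alpha_{\max}=1$. The text of [2] describes backtracking, but its theorem is printed with $\mathcal T=\{\tau^{-j}:j\ge0\}$. For that set $\alpha_{\max}=\infty$, and the existence of $\alpha_k$ is part of the hypothesis. Our formulation covers both readings.

## 3. Convergence Analysis

We work under the three assumptions of [2].

- **A.1 (Strong Convexity).** $\phi\in C^2$, and $\mu I\preceq\nabla^2\phi(x)\preceq LI$ for all $x$, where $0<\mu\le L$. The minimum of $\phi$ is denoted by $\phi^\star$.
- **A.2 (Bounded Gradient Error).** $\|e(x)\|\le\bar\epsilon_g$ for all $x$.
- **A.3 (Bounded Function Error).** $|\epsilon(x)|\le\bar\epsilon_f$ for all $x$.

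By Taylor's theorem, A.1 gives

$$
\frac\mu2\|d\|^2\le\phi(x+d)-\phi(x)-\nabla\phi(x)^Td\le\frac L2\|d\|^2. \tag{3.1}
$$

Minimizing the resulting lower bound on $\phi(x+d)$ over $d$ yields

$$
\|\nabla\phi(x)\|^2\ge2\mu\,(\phi(x)-\phi^\star). \tag{3.2}
$$

### 3.1. Line Search Analysis

We first prove a bound that contains no threshold, and then read off the theorem of [2].

**Theorem 3.1.** *Assume A.1–A.3, $0<c_1\le1/2$ and $\epsilon_A>\bar\epsilon_f$. Then at each iterate all sufficiently small steplengths are accepted, so backtracking terminates. Moreover, for any $0<\gamma\le\min\{c_1\tau/L,\ \alpha_{\max}/2\}$, the iterates (2.1) satisfy*

$$
\phi(x_{k+1})-\phi^\star-\eta\le(1-2\mu\gamma)\,\big(\phi(x_k)-\phi^\star-\eta\big),\qquad k=0,1,\dots, \tag{3.3}
$$

*where*

$$
\eta=\frac{\bar\epsilon_g^2}{2\mu}+\frac{\epsilon_A+\bar\epsilon_f}{\mu\gamma}.
$$

*Proof.* Let $\delta=2(\epsilon_A+\bar\epsilon_f)$ and

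$$
r(t)=\phi(x_k)-\phi(x_k-tg_k)-c_1t\|g_k\|^2 .
$$

By (2.2) and A.3, an accepted $t$ has $r(t)+\delta\ge0$, and a rejected $t$ has $r(t)<-2(\epsilon_A-\bar\epsilon_f)<0$. Since $r(t)\to0$ as $t\to0$, all small $t$ are accepted.

Set

$$
D_k=2\nabla\phi(x_k)^Tg_k-\|g_k\|^2=\|\nabla\phi(x_k)\|^2-\|e(x_k)\|^2 .
$$

The upper bound in (3.1) and $c_1\le1/2$ give $r(t)\ge\frac t2\big(D_k-Lt\|g_k\|^2\big)$, that is,

$$
\gamma D_k\le\gamma Lt\,\|g_k\|^2+\frac{2\gamma}{t}\,r(t)\qquad\text{for all }t>0. \tag{3.4}
$$

Take $t=\min\{\alpha_k/\tau,\ \alpha_{\max}\}$, so that $\gamma Lt\le c_1\alpha_k$. Either $t$ is rejected and $r(t)<0$, or $t=\alpha_k=\alpha_{\max}$ and $2\gamma/t\le1$. In both cases the last term of (3.4) is at most the nonnegative number $r(\alpha_k)+\delta$. Hence

$$
\gamma D_k\le c_1\alpha_k\|g_k\|^2+r(\alpha_k)+\delta=\phi(x_k)-\phi(x_{k+1})+\delta. \tag{3.5}
$$

By (3.2) and A.2, $D_k\ge2\mu(\phi(x_k)-\phi^\star)-\bar\epsilon_g^2$. Substituting this into (3.5) gives (3.3), because $\gamma\bar\epsilon_g^2+\delta=2\mu\gamma\eta$. $\square$

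The next statement is Theorem 4.2 of [2], with the range of $\beta$ enlarged from $\big(0,\frac{1-2c_1}{1+2c_1}\big]$ to $(0,1)$. Condition (3.6) is vacuous for the trial set printed there. For backtracking from $1$, it holds whenever $L\ge\tau$, which the proof in [2] tacitly assumes when it asserts that $\alpha_k>\tau/L$. Section 3.2 shows that the backtracking version is false without a condition of this kind.

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, let $\beta\in(0,1)$, and suppose that*

$$
L\alpha_{\max}\ge2c_1\tau(1-\beta)^2. \tag{3.6}
$$

*Then*

$$
\phi(x_{k+1})-[\phi^\star+\bar\eta]\le\rho\,\big(\phi(x_k)-[\phi^\star+\bar\eta]\big),\qquad k=0,1,\dots, \tag{3.7}
$$

*where*

$$
\rho=1-\frac{2\mu c_1\tau(1-\beta)^2}{L},\qquad
\bar\eta=\frac{\bar\epsilon_g^2}{2\mu\beta^2}+\frac{L(\epsilon_A+\bar\epsilon_f)}{\mu c_1\tau(1-\beta)^2}.
$$

*In particular, for $c_1<1/4$ and $\beta=1-4c_1$ these constants are*

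$$
\rho=1-\frac{32\mu\tau c_1^3}{L},\qquad
\bar\eta=\frac{\bar\epsilon_g^2}{2\mu(1-4c_1)^2}+\frac{L(\epsilon_A+\bar\epsilon_f)}{16\mu\tau c_1^3}.
$$

*Proof.* Apply Theorem 3.1 with $\gamma=c_1\tau(1-\beta)^2/L$. Then $1-2\mu\gamma=\rho$ and $\eta\le\bar\eta$. Since $\rho<1$, inequality (3.3) remains true when $\eta$ is increased to $\bar\eta$. The last formulas follow from $(1-\beta)^2=16c_1^2$. $\square$

### 3.2. Discussion

The proof is now complete, and the following remarks concern only its constants and scope.

*The constants.* If $L\alpha_{\max}\ge\tau$, we may take $\gamma=c_1\tau/L$ in Theorem 3.1. The rate and accuracy are then

$$
1-\frac{2\mu c_1\tau}{L}\qquad\text{and}\qquad\frac{\bar\epsilon_g^2}{2\mu}+\frac{L(\epsilon_A+\bar\epsilon_f)}{\mu c_1\tau},
$$

which are smaller than $\rho$ and $\bar\eta$ for every $\beta\in(0,1)$. This rate is the one given in [6, Section 9.3.1] for backtracking with exact values and gradients. The term $\bar\epsilon_g^2/(2\mu)$ is the accuracy obtained in [2, Theorem 4.1] for a fixed steplength.

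*An example.* We use a quadratic with a constant gradient error, as in [10, Remark 2.1]. Let $n=1$, $f(x)=\phi(x)=\mu x^2/2$, $L=\mu\le1$ and $e(x)\equiv-\bar\epsilon_g$, and backtrack from $1$. Write $x_k=\bar\epsilon_g/\mu+y_k$, so that $g_k=\mu y_k$. If $y_k\ge0$, then

$$
\phi(x_k)-\phi(x_k-g_k)=\bar\epsilon_g\,g_k+(1-\mu/2)\,g_k^2\ge c_1g_k^2 .
$$

Thus, from any $y_0\ge0$, the unit step is always accepted and $y_{k+1}=(1-\mu)y_k$. This has two consequences.

1. We have $\phi(x_k)-\phi^\star\to\bar\epsilon_g^2/(2\mu)$, however small $\epsilon_A$ and $\bar\epsilon_f$ are. The first term of $\eta$ therefore cannot be reduced.
2. We have $\phi(x_1)/\phi(x_0)\to(1-\mu)^2$ as $y_0\to\infty$, so (3.7) requires $\rho\ge(1-\mu)^2$. If $L\le c_1\tau(1-\beta)^2$, then $\rho\le1-2\mu$ and (3.7) fails. Condition (3.6) is therefore necessary up to a factor of $2$. It can always be met by replacing $L$ with $\max\{L,\tau\}$, which preserves A.1.

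*Quasi-Newton directions.* Suppose that $x_{k+1}=x_k-\alpha_kH_kg_k$, where $H_k$ is symmetric and $0\prec\lambda I\preceq H_k\preceq\Lambda I$. Let the test (2.2) be applied along $-H_kg_k$, with $g_k^TH_kg_k$ in place of $\|g_k\|^2$. Iteration $k$ is then a step of (2.1) for the function $z\mapsto\phi(x_k+H_k^{1/2}z)$, taken from $z=0$ with gradient estimate $H_k^{1/2}g_k$. Since the proof of Theorem 3.1 concerns a single step, the theorem holds with $(\mu,L,\bar\epsilon_g)$ replaced by $(\lambda\mu,\Lambda L,\sqrt\Lambda\,\bar\epsilon_g)$.

## 4. Final Remarks

We have derived the line search theorem of [2], with better constants, from inequality (3.4) evaluated at a single steplength. The resulting estimate (3.5) holds whether or not $-g_k$ is a descent direction for $\phi$, so iterates dominated by noise need no separate treatment. Convexity enters only through (3.2). Theorem 3.1 therefore also holds for nonconvex functions that have an $L$-Lipschitz gradient and satisfy the Polyak–Łojasiewicz inequality (3.2).
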